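# Cycles and chaos in the refinement of maximum-likelihood inference

Claude

*Autonomous unpublished manuscript*

Running title: Cycles and Chaos in Refinement

**Abstract**

The refinement operator of Gibson and Hambly uses data augmentation to replace a system of inferences by a preferable one. In regular models, repeated refinement carries maximum-likelihood estimation to Bayesian inference through a sequence of power posteriors. We ask which dynamics the operator can induce on the exponent of the likelihood, and give a complete answer for smooth symmetric location models on the circle. A map $F$ of the exponent occurs if and only if $F(1)=1$, $F(\gamma)\le 2\gamma$, and $F$ is a pointwise limit of continuous functions. The exponent obtained from the maximum-likelihood estimator can be prescribed freely. Each such map is realised exactly, for every data set, by an i.i.d. model with a positive, real-analytic likelihood.

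Consequently the refinements of maximum likelihood can cycle with any period or behave chaotically, Bayesian inference can be repelling, and two distinct systems can each be preferable to the other. We also prove that, in the same class of models, finite Fisher information alone excludes all of this and forces convergence to Bayesian inference.

Keywords: Bayesian inference, chaos, generalised data augmentation, maximum likelihood, power posterior.

## 1 Introduction

Suppose that independent observations are drawn from a density $f_\theta$, and let $L_x=e^{\ell_x}$ be the likelihood of a finite sample $x$. In the terminology of Gibson and Hambly [1], a *system of inferences* assigns to every such $x$ a probability measure $p_x$ on the parameter space. We study the systems of power posteriors

$$\Theta(\gamma)=\{p^\gamma_x(d\theta)\propto L_x(\theta)^\gamma\,d\theta\},\qquad 0\le\gamma<\infty,$$

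together with $\Theta(\infty)$, which puts unit mass at a maximum-likelihood estimate. The system $\Theta(1)$ is Bayesian.

Building on the generalised data augmentation of [2], Gibson and Hambly define a *refinement operator* $\Psi$ and argue that $\Theta\Psi$ is always preferable to $\Theta$. For a variant of $\Psi$, and assuming moment expansions for the augmentation chains, they show that refinement sends maximum likelihood to the exponent $2$ and thereafter acts by $\gamma\mapsto2\gamma/(1+\gamma)$ [1, Theorems 5.2 and 5.4]. The exponents $2,4/3,8/7,\dots$ tend to the Bayesian value. They also find non-Bayesian limits, for moment estimators and for the uniform distribution on $(0,\theta)$. In all their examples, however, an orbit that is defined converges to a fixed point.

Must an operation that always produces a preferable system settle down? More precisely, which maps can take the place of $2\gamma/(1+\gamma)$? These questions do not appear to have been considered. Our main result, Theorem 3.1, shows that apart from a mild regularity condition there are exactly two restrictions: Bayesian inference is fixed, and refinement can at most double the exponent. In particular, every continuous map of a compact interval to itself occurs within the dynamics of $\Psi$ for some model.

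Related chains arise in iterated learning [3], with the prior in the role of our observed likelihood. Kirby, Dowman and Griffiths [5] consider learners who raise the posterior to a power, and obtain a power of the prior as the stationary law in a symmetric finite example. They do not iterate the passage from learning rule to stationary law. Our theorem is closer in spirit to results in statistical mechanics in which a potential is engineered to have irregular or prescribed dependence on temperature [6, 9]. Here the potential must also be the log-likelihood of i.i.d. data, and one model must serve for all sample sizes.

Section 2 describes the augmentation chain. Section 3 states the main theorem and its consequences. The proof occupies Section 4, with one approximation argument deferred to the appendix. Section 5 treats finite Fisher information and Section 6 discusses the scope of the results.

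## 2 Refinement and the augmentation chain

The parameter space is the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, identified with $(-\pi,\pi]$. We work with symmetric location models in the following sense.

**Assumption 2.1.**

1. *The density $f_\theta(y)$ is positive and is infinitely differentiable in $\theta$. Distinct parameters give distinct distributions.*
2. *The rotations and reflections $R$ of $\mathbb T$ act measurably on the sample space, preserve the $\sigma$-finite dominating measure, and satisfy $f_{R\theta}(Ry)=f_\theta(y)$.*

Fix a system $\Theta=\{p_x\}$, a sample $x$ and an integer $m$. From state $\theta$, the *augmentation chain* imputes an i.i.d. sample $y=(y_1,\dots,y_m)$ from $f_\theta$ and draws its next state from $p_{(x,y)}$. Since $\min_\theta f_\theta(y)>0$, the chain satisfies Doeblin's condition. It therefore converges from any initial law to a unique stationary law $\pi_m$. The refined system $\Theta\Psi$ assigns to $x$ the weak limit of $\pi_m$ as $m\to\infty$, provided that this exists for every $x$ [1, equation (2)]. Ties in $\Theta(\infty)$ may be broken in any measurable way.

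Fix $\gamma\in(0,\infty]$. For a continuous function $H$, let $\langle\cdot\rangle$ denote the average under the density proportional to $e^{\gamma H}$, and put $\varphi(H)=\gamma^{-1}\log\int e^{\gamma H}$. When $\gamma=\infty$, the average is under a probability measure on the maximisers, and $\varphi(H)=\max H$. If $H$ is defined on $\mathbb T$ and depends smoothly on a real parameter $\alpha$, then $\varphi(H)$ is locally Lipschitz in $\alpha$ and

$$\partial_\alpha\varphi(H)=\langle\partial_\alpha H\rangle\tag{1}$$

wherever the derivative exists. For $\gamma=\infty$ this holds because the value of $H$ at a fixed maximiser touches $\varphi(H)$ from below.

Consider the chain for $\Theta(\gamma)$ at state $\theta$. Rotating the imputed sample through $-\theta$ gives $Y_1,\dots,Y_m$ with density $f_0$. For $0\le a\le1$ put

$$H_a(u)=\sum_{i=1}^m\{\ell_{Y_i}(u)-\ell_{Y_i}(0)\}+a\rho(u),\qquad \rho(u)=\ell_x(\theta+u)-\ell_x(\theta),$$

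and write $\langle\cdot\rangle_a$ for the corresponding average. The increment $u$ of the chain has law $\mathbb E\langle\cdot\rangle_1$. For $\gamma=\infty$ and $a<1$ we give equal weight to the least and greatest maximisers in $[-\pi,\pi]$. Reflection symmetry and (1) give

$$\mathbb E\langle\sin u\rangle_0=0,\qquad \Delta:=\varphi(H_1)-\varphi(H_0)=\int_0^1\langle\rho\rangle_a\,da.\tag{2}$$

As in [1], the limiting stationary law is determined by the drift and variance of the increment.

**Lemma 2.2.** *Suppose that there are $\delta_m>0$ and $F\in[0,\infty)$ such that, uniformly in $\theta$,*

$$\mathbb E\sin u=\tfrac12F\ell_x'(\theta)\delta_m+o(\delta_m),\qquad \mathbb Eu^2=\delta_m+o(\delta_m),\qquad \mathbb E|u|^3=o(\delta_m).$$

*Then $\pi_m\to p_x^F$ weakly.*

*Proof.* For smooth $h$ on $\mathbb T$,

$$h(\theta+u)-h(\theta)=h'(\theta)\sin u+\tfrac12h''(\theta)u^2+O(|u|^3).$$

Take expectations under stationarity and divide by $\delta_m$. Every subsequential limit $p$ of $\pi_m$ then satisfies $\int(h''+F\ell_x'h')\,dp=0$. Hence $(e^{-F\ell_x}p)'=ce^{-F\ell_x}$ in the sense of distributions, for a constant $c$. Integration over $\mathbb T$ gives $c=0$, so $p=p_x^F$. □

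## 3 Maps of the exponent and their orbits

We say that a model *realises* a function $F:(0,\infty]\to[0,\infty)$ if

$$\Theta(\gamma)\Psi=\Theta(F(\gamma))\quad\text{for every }\gamma\in(0,\infty].$$

This is an exact identity for all samples of all sizes. The remaining system $\Theta(0)$ ignores the data and is always fixed.

**Theorem 3.1.** *A function $F:(0,\infty]\to[0,\infty)$ is realised by a model satisfying Assumption 2.1 if and only if*

1. *$F(1)=1$;*
2. *$F(\gamma)\le2\gamma$ for $0<\gamma<\infty$;*
3. *on $(0,\infty)$, $F$ is the pointwise limit of a sequence of continuous functions.*

*In that case the model can be chosen so that every likelihood is real-analytic in $\theta$.*

**Corollary 3.2.** *Let $F$ be any continuous map of $[2,3]$ to itself and let $\gamma_1\in[2,3]$. There is a model in which $\Theta(\infty)\Psi=\Theta(\gamma_1)$ and $\Theta(\gamma)\Psi=\Theta(F(\gamma))$ for all $\gamma\in[2,3]$.*

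*Proof.* Extend $F$ continuously so that it is the identity on $(0,1]$, linear on $[1,2]$ and constant on $[3,\infty)$. Set $F(\infty)=\gamma_1$ and apply Theorem 3.1. □

**Example 3.3.** Let $F(\gamma)=\max\{0,\min(2\gamma,3-2\gamma)\}$ for finite $\gamma$. On $[0,3/2]$ this is the full tent map, and Bayesian inference is a fixed point with multiplier $-2$. If $F(\infty)=3/5$, the successive refinements of maximum likelihood have exponents

$$3/5,\ 6/5,\ 3/5,\ 6/5,\ \dots$$

Thus an underconfident and an overconfident system are each preferable to the other. Taking $F(\infty)=3/(2^q+1)$ gives least period $q$. The tent map is ergodic for Lebesgue measure, so for almost every choice of $F(\infty)$ in $[0,3/2]$ the exponents are equidistributed on that interval.

**Example 3.4.** Let $F(\gamma)=\gamma\min(\gamma,2)$ for finite $\gamma$, and $F(\infty)=2$. The first refinement of maximum likelihood agrees with the regular theory, but the exponents are $2,4,8,\dots$. No $\Theta(\gamma)$ with $\gamma\ne1$ is attracted to Bayesian inference.

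**Example 3.5.** If $F(\gamma)=\gamma$ for finite $\gamma$, every power posterior is fixed. By the choice of $F(\infty)$, any one of them can be the limit obtained from maximum likelihood.

## 4 Proof of Theorem 3.1

The construction has two ingredients. The first is a rapidly oscillating error density whose $\gamma$-th power, after local averaging, is nearly Gaussian with a precision that we can prescribe separately for each $\gamma$. A large enough sample would resolve the oscillations. The second ingredient is therefore a hierarchy of rare, increasingly precise observations, arranged so that a finer level always takes over first.

We use $c,C$ for positive constants that may change between occurrences, and $\|\cdot\|_4$ for the $L^4$ norm of a random variable. The following estimate supplies all the moment bounds.

**Lemma 4.1.** *Let $H$ be continuous on a closed interval containing $[-1,1]$, possibly $\mathbb R$. Suppose that $\tau>0$, $W\ge\max(1,\tau)$, and*

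$$H(v)\le W(1+|v|)-\tau v^2/5\ \text{ for all }v,\qquad H(v)\ge-W\ \text{ for }|v|\le1.$$

*Then $\langle v^4\rangle\le(30W/\tau)^4+\gamma^{-5}$.*

*Proof.* For $|v|\ge30W/\tau$ we have $H(v)+W\le3W|v|-\tau v^2/5\le-3|v|$. This region contains no maximiser, and for finite $\gamma$ the density there is at most $\frac12e^{-3\gamma|v|}$. □

### 4.1 A single resolution

Fix an integer $j\ge2$ and a polynomial $b$ that is positive on $[0,j]$ with $b(1)=1$. For $A>0$ define $t(z)$ parametrically by

$$t=t_0(\zeta):=\tfrac j2(1+\cos\zeta),\qquad z=C\int_0^\zeta e^{-At_0(s)^2/2}\,ds,$$

where $C$ is chosen so that $z=2\pi$ when $\zeta=2\pi$. The function $t$ is even, analytic and $2\pi$-periodic, with range $[0,j]$. Its useful property is

$$e^{\gamma At(z)}\,dz\ \propto\ e^{-A(t_0(\zeta)-\gamma)^2/2}\,d\zeta.\tag{3}$$

For large $A$, the exponent $\gamma\le j$ therefore selects the phases at which $t$ is close to $\gamma$.

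For $T>0$, $U\in[1,2]$ and $0<w\le1$, put

$$\Lambda(z,\xi)=At(z)-\tfrac12b(t(z))\xi^2,\qquad \Lambda_w(\xi)=\Lambda\Big(TU\frac{\sin w\xi}{w},\ \frac{2\sin(w\xi/2)}{w}\Big).$$

The function $\Lambda_w$ is even, analytic and $2\pi/w$-periodic. A *rippled reading at resolution $w$* is a pair $(U,\ \theta+w\xi \bmod 2\pi)$. Here $U$ is uniform on $[1,2]$ and, given $U$, the error $\xi$ has density proportional to $e^{\Lambda_w}$ on $[-\pi/w,\pi/w]$.

Uniformly in $w$ and $U$ we have $|\Lambda_w'(\xi)|\le C(1+\xi^2)$, and $-C\xi^2\le\Lambda_w(\xi)\le Aj-c\xi^2$ for $|\xi|\le\pi/w$. Consequently a variable of the form $\Xi=C(1+\xi^2)$ satisfies

$$\Lambda_w(\xi-v)-\Lambda_w(\xi)\ \begin{cases}\le\Xi|v|&\text{for all }v,\\ \ge-\Xi|v|&\text{for }|v|\le1,\end{cases}\qquad \|\Xi\|_4\le\Gamma,\tag{4}$$

where $\Gamma$ depends only on $j,b,A,T$.

In our model the rescaled log-likelihood will have the form

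$$\begin{aligned}H(v)={}&\frac{\sqrt\tau}{w}\{G\sin wv+G'(\cos wv-1)\}-\frac{\tau}{w^2}(1-\cos wv)\\&+\sum_{i=1}^N\{\Lambda_w^{(i)}(\xi_i-v)-\Lambda_w^{(i)}(\xi_i)\}+e(v),\qquad |v|\le\pi/w.\end{aligned}\tag{5}$$

Here $G,G'$ are standard normal, $N$ is binomial, the pairs $(U_i,\xi_i)$ come from rippled readings, and $\Lambda_w^{(i)}$ uses $U_i$. These ingredients and the continuous random function $e$ are independent.

We call $e$ *$\varepsilon$-small* if there is a random variable $\eta\ge0$ with $\|\eta\|_4\le\varepsilon$ such that $e(v)\le\eta|v|$ for all $v$ and $e(v)\ge-\eta|v|$ for $|v|\le1/\varepsilon$. Whenever the first inequality holds everywhere and the second holds on $[-1,1]$, Lemma 4.1 applies to (5) with

$$W=1+\tau+\sqrt\tau(|G|+|G'|)+\eta+\sum_{i\le N}\Xi_i.\tag{6}$$

Set $B=2^{26}$ and $\beta(\gamma)=1/\gamma+b(\gamma\wedge j)$.

**Proposition 4.2.** *Given $j$ and $b$, there exist $\mu,A,T>0$ and $\varepsilon\in(0,1)$ with the following property. Suppose that*

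$$\gamma\in[1/j,j]\cup\{\infty\},\qquad \tau\in[1/B,B],\qquad \mathbb EN\in[\mu/B,\mu B],\qquad w\le\varepsilon,$$

*and that $e$ is $\varepsilon$-small. Put $M=\beta(\gamma)\,\mathbb E[\{\tau+Nb(\gamma\wedge j)\}^{-1}]$. Then $M\ge\varepsilon$ and, for the function (5), each of*

$$\big|\mathbb E\langle v^2\rangle-M\big|,\qquad \Big|\frac{\mathbb E[G\langle v\rangle]}{\sqrt\tau}-\frac M{\beta(\gamma)}\Big|,\qquad w\big(1+\mathbb E\langle v^4\rangle\big)$$

*is at most $M/j$.*

The proof is in the appendix.

### 4.2 Sufficiency

Let $F$ satisfy conditions 1–3. The function $2/F(\gamma)-1/\gamma$ takes values in $[0,\infty]$ and equals $1$ at $\gamma=1$. On $(0,\infty)$ it is a pointwise limit of positive continuous functions, as one sees by truncating the $j$-th continuous approximation to $F$ so that it lies in $[\gamma/j,(2-1/j)\gamma]$.

Make the $j$-th of these functions constant on $[0,1/j]$, and alter it on $[j-1,j]$ so that its value at $j$ tends to $2/F(\infty)$. Approximate it uniformly on $[0,j]$ by a positive polynomial and divide by the value at $1$. This gives polynomials $b_j$ as in Section 4.1 with

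$$\frac1{\beta_j(\gamma)}=\frac1{1/\gamma+b_j(\gamma\wedge j)}\longrightarrow\frac{F(\gamma)}2\qquad\text{for every }\gamma\in(0,\infty].\tag{7}$$

Take $\mu_j,A_j,T_j,\varepsilon_j$ from Proposition 4.2 and $\Gamma_j$ from (4). Choose integers $l_2<l_3<\cdots$ with $l_j\ge\max(\mu_j,\Gamma_j,1/\varepsilon_j)$, and put $j(l)=j$ for $l_j\le l<l_{j+1}$.

**The model.** Let $w_l=e^{-l^3}$. One observation consists of:

1. a label $l\ge1$, drawn with probability $q_l=l^22^{-l}/6$;
2. a Gaussian reading in $\mathbb C=\mathbb R^2$ with mean $e^{i\theta}$ and covariance $(lw_l)^2$ times the identity;
3. if $l\ge l_2$, then with probability $\mu_{j(l)}/l^2$, an independent rippled reading at resolution $w_l$, built from the parameters indexed by $j(l)$.

This model satisfies Assumption 2.1 and has analytic likelihoods. We fix $\gamma$ and $x$ and verify the hypotheses of Lemma 2.2. Constants may depend on $\gamma$ and $x$, but not on $\theta$ or $m$.

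**Conditioning on the labels.** Let $m_l$ of the $m$ imputed observations have label $l$, and let $g$ be the largest label present. Write $\mathbb E'$ for expectation given the labels, and put

$$w=w_g,\qquad \tau=w^2\sum_l\frac{m_l}{(lw_l)^2}.$$

Since $w_g/w_l\le e^{-g^2}$ for $l<g$,

$$g^{-2}\le\tau\le m,\qquad 0\le\tau-m_g/g^2\le me^{-2g^2}.\tag{8}$$

Given the labels, $H_a(wv)$ has the form (5). The Gaussian readings together give its first line. The rippled readings with label $g$ give the sum, and their number $N$ is binomial with parameters $m_g$ and $\mu_{j(g)}/g^2$ (or is zero if $g<l_2$).

The remainder $e(v)$ consists of $a\rho(wv)$ and a term $\Lambda_{w_l}(\xi-vw/w_l)-\Lambda_{w_l}(\xi)$ for each rippled reading with label $l<g$. By (4) and $\Gamma_{j(l)}\le l$, we have $e(v)\le\eta|v|$ everywhere and $e(v)\ge-\eta|v|$ for $|v|\le e^{g^2}$, where conditionally

$$\|\eta\|_4\le(C+mg)e^{-g^2}.\tag{9}$$

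To find the drift we integrate by parts in $G$. A similar device is used by Pimentel [7] for the location of a maximum. By (1),

$$\partial_G\Delta=\frac{\sqrt\tau}w\big(\langle\sin u\rangle_1-\langle\sin u\rangle_0\big)$$

almost everywhere. The labels are invariant under reflection, so (2) holds conditionally. Therefore

$$\mathbb E'\sin u=\frac w{\sqrt\tau}\,\mathbb E'[G\Delta]=\frac w{\sqrt\tau}\int_0^1\mathbb E'\big[G\langle\rho(wv)\rangle_a\big]\,da.\tag{10}$$

For any labels, (6), (8) and (9) give $\|W\|_4\le Cmg$, and so $\mathbb E'\langle v^4\rangle_a\le C(mg^3)^4$. Together with (10) and $|\rho(u)|\le C|u|$, this yields the crude bound

$$|\mathbb E'\sin u|+\mathbb E'u^2+\mathbb E'|u|^3\le Cm^2g^6w_g^2.\tag{11}$$

**The main contribution.** Put $k=\lceil\log_2m\rceil$ and

$$\mathcal G=\{|g-k|\le20,\ \ 2/B\le m_g/g^2\le B/2\}.$$

On $\mathcal G$, the index $j=j(g)$ tends to infinity uniformly as $m\to\infty$. By (8), (9) and $\varepsilon_j\ge1/g$, Proposition 4.2 applies on $\mathcal G$ for all large $m$ and all $a\in[0,1]$. In particular $M\ge1/g$. Substituting $\rho(wv)=\ell_x'(\theta)wv+O(w^2v^2)$ in (10), we obtain

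$$\begin{gathered}\mathbb E'\sin u=w^2M\Big\{\frac{\ell_x'(\theta)}{\beta_j(\gamma)}+O(1/j)\Big\},\\ \mathbb E'u^2=w^2M\{1+O(1/j)\},\qquad \mathbb E'|u|^3\le w^2M/j.\end{gathered}$$

Define $\delta_m=\mathbb E[w^2M;\mathcal G]$. By (7) and (11), the hypotheses of Lemma 2.2 hold with $F=F(\gamma)$ once we show that

$$\mathbb E[m^2g^6w_g^2;\mathcal G^c]=o(\delta_m).\tag{12}$$

**The remaining labels.** We split (12) according to the value $l$ of $g$.

Suppose first that $|l-k|\le20$. Given $g\le l$, the count $m_l$ is binomial, and for large $m$ its mean lies between $2^{-21}l^2/6$ and $2^{21}l^2/6$. By Chernoff's bound, $m_l/l^2\in[2/B,B/2]$ with conditional probability at least $1-2e^{-ck^2}$. In that event $g=l$ and $\mathcal G$ occurs. Hence, for large $m$,

$$\delta_m\ge\frac{w_l^2}{2l}\,\mathbb P(g\le l),\qquad \mathbb P(g=l,\mathcal G^c)\le2e^{-ck^2}\,\mathbb P(g\le l).$$

Since $m\le2^k$, these values of $l$ contribute $o(\delta_m)$. Moreover $m\sum_{l>k}q_l\le(k^2+4k+6)/6$, so $\mathbb P(g\le k)\ge e^{-k^2}$ for large $m$. Taking $l=k$ above gives

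$$\delta_m\ge e^{-2k^3-2k^2}.\tag{13}$$

If $l=k+d$ with $d\ge21$, then $w_l^2\le e^{-2k^3-6dk^2}$. By (13), the sum of $m^2l^6w_l^2$ over these $l$ is $o(\delta_m)$.

Finally let $l=k-d\ge1$ with $d\ge21$. Since $m\ge2^{k-1}$ and $(l+1)d\ge k$,

$$mq_{l+1}\ge\frac{2^dk^2}{24d^2}\ge(6d+3)k^2.$$

Now $\mathbb P(g\le l)\le e^{-mq_{l+1}}$ and $w_l^2\le e^{-2k^3+6dk^2}$. These values of $l$ therefore contribute at most $m^2k^7e^{-2k^3-3k^2}=o(\delta_m)$. This proves (12), and the model realises $F$.

### 4.3 Necessity

Suppose that a model satisfying Assumption 2.1 realises $F$. Choose $x$ with $\ell_x$ non-constant. Then $\bar\ell(r)=\int\ell_x\,dp_x^r$ is continuous and strictly increasing in $r$. For $\gamma=1$ the augmentation chain is a Gibbs sampler with stationary law $p_x^1$, so $F(1)=1$.

For condition 2, fix a finite $\gamma$ and put $h=L_x^\gamma$ and $q=F(\gamma)/\gamma$. Let $\|u\|$ be the distance from $u$ to the finite group of periods of $h$, and define

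$$\bar h(\theta)=\langle h(\theta+u)\rangle_0,\qquad D=\bar h-h,\qquad \delta_m=\mathbb E\langle\|u\|^2\rangle_0>0.$$

We have $|D|+|D'|\le C\langle\|u\|\rangle_0$. By symmetry, $\mathbb ED$ and $\mathbb ED'$ are averages of second differences of $h$ and $h'$, so both are $O(\delta_m)$.

The average $\langle\cdot\rangle_1$ is obtained by weighting $\langle\cdot\rangle_0$ with $h(\theta+u)$. The expected one-step change in $1/h$ is therefore

$$\mathbb E\Big[\frac1{\bar h}-\frac1h\Big]=\mathbb E\Big[-\frac D{h^2}+\frac{D^2}{h^2\bar h}\Big].$$

This function of $\theta$ has $C^1$ norm $O(\delta_m)$, and its integral against $\pi_m$ is zero. Now $\pi_m$ converges to the law proportional to $h^q\,d\theta$, and weak convergence is uniform over bounded subsets of $C^1(\mathbb T)$. Thus

$$\mathbb E\int\Big(\frac{h^q}{\bar h}-h^{q-1}\Big)d\theta=o(\delta_m).\tag{14}$$

Suppose that $q>2$. On the range of $h$, the functions $s\mapsto h(\theta)^q/s+s^{q-1}/(q-1)$ and $s\mapsto s^{q-1}$ are uniformly convex, and the first is minimised at $s=h(\theta)$. Consequently

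$$\frac{h^q}{\bar h}-h^{q-1}\ge\frac{h^{q-1}-\bar h^{q-1}}{q-1}+c(\bar h-h)^2,$$

$$\langle h(\theta+u)^{q-1}\rangle_0-\bar h^{q-1}\ge c\,\big\langle\{h(\theta+u)-\bar h\}^2\big\rangle_0.$$

Integrate both inequalities over $\theta$, using $\int\langle h(\theta+u)^{q-1}\rangle_0\,d\theta=\int h^{q-1}d\theta$. The left side of (14) is then at least

$$c\,\mathbb E\Big\langle\int\{h(\theta+u)-h(\theta)\}^2d\theta\Big\rangle_0.$$

The inner integral vanishes only at periods of $h$, where its second derivative is $2\int h'^2>0$. It is therefore at least $c\|u\|^2$. This contradicts (14), so $q\le2$.

For condition 3, note that $\mathbb E\langle h(\theta+u)\rangle_1$ is jointly continuous in $(\theta,\gamma)\in\mathbb T\times(0,\infty)$ for any fixed continuous $h$. Uniqueness of the stationary law makes $\pi_m$ weakly continuous in $\gamma$. Truncate $\int\ell_x\,d\pi_m$ to the interval $[\bar\ell(0),\bar\ell(2\gamma)]$ and apply $\bar\ell^{-1}$. The resulting continuous functions of $\gamma$ converge pointwise to $F$. This completes the proof of Theorem 3.1. □

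## 5 The case of finite Fisher information

The models of Section 4.2 have finite information given the label, but infinite information overall. The next result shows that this cannot be avoided. Within our class of models, it recovers the conclusion of [1, Theorem 5.4] for $\Psi$ itself, without assuming expansions for the chain or integrability of higher derivatives.

**Theorem 5.1.** *Suppose that Assumption 2.1 holds and that the Fisher information $I$ is finite. Then the model realises $F(\gamma)=2/(1+1/\gamma)$. In particular, $\Theta(\infty)\Psi^i=\Theta(1/(1-2^{-i}))$, which converges to $\Theta(1)$.*

*Proof.* We first control the size of the increment, by the likelihood-ratio method of Ibragimov and Has'minskii [4]. Write

$$\ell_i=\ell_{Y_i},\qquad S=m^{-1/2}\sum_i\ell_i'(0),\qquad Z(v)=e^{H_0(v/\sqrt m)},\quad |v|\le\pi\sqrt m.$$

The information does not depend on $\theta$ and is positive by identifiability. A family with continuously differentiable root density and finite continuous information is differentiable in quadratic mean. Its score is centred, and $\log Z(v)-Sv+Iv^2/2\to0$ in probability for each $v$ [8, Lemma 7.6 and Theorem 7.2]. Identifiability and compactness then bound the Hellinger affinity of $f_0$ and $f_u$ by $1-cu^2$. We thus have

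$$\mathbb E\sqrt{Z(v)}\le e^{-cv^2},\qquad \mathbb E\big[(\sqrt Z)'(v)^2\big]=I/4.$$

The second relation gives tightness on compact intervals, so the expansion of $\log Z$ holds locally uniformly.

On a unit interval at distance $r$ from the origin, the Cauchy–Schwarz inequality gives

$$\mathbb E\sup Z^{3/4}\le\int\mathbb E\big[Z^{3/4}+\tfrac32Z^{1/4}|(\sqrt Z)'|\big]\le Ce^{-cr^2/2}.$$

Also $Z\ge1/4$ on $[0,1/(1+4J)]$, where $J=\int_0^1\{(\sqrt Z)'\}^2$ has mean $I/4$. By Markov's inequality, outside an event of probability at most $Ce^{-r}$ we have $J\le e^r$ and $Z(v)\le e^{-c'v^2}$ for all $|v|\ge r$. Since $\rho$ is bounded, it follows that

$$\mathbb E\langle\mathbf 1\{\sqrt m|u|>r\}\rangle_a\le Ce^{-r}.$$

Moreover $\rho(v/\sqrt m)\to0$ locally uniformly. Hence, uniformly in $\theta$ and $a$, we have $\mathbb E\langle u^4\rangle_a=O(m^{-2})$ and

$$\sqrt m\langle u\rangle_a-\frac SI\to0\ \text{ in }L^2,\qquad m\langle u^2\rangle_a-\frac{S^2}{I^2}-\frac1{\gamma I}\to0\ \text{ in }L^1.\tag{15}$$

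This gives the last two hypotheses of Lemma 2.2, with $\delta_m=(1+1/\gamma)/(mI)$.

The drift is needed to the finer order $1/m$, and we obtain it by rotating individual observations. Let $\chi_i$ indicate that the first four derivatives of $\ell_i$ are bounded on $\mathbb T$ by a constant $C_0$. Identifiability allows us to choose $C_0$ so that $\kappa=\mathbb E[\chi_i\ell_i''(0)^2]>0$.

Rotating $Y_i$ through $\alpha$ preserves $\chi_i$, replaces $\ell_i$ by $\ell_i(\cdot-\alpha)$, and changes the density of $Y_i$ to $f_\alpha$. Let $D_i$ denote the derivative in $\alpha$ at zero. Suppose that a function $V$ of the sample is bounded, and uniformly Lipschitz under these rotations, on $\{\chi_i=1\}$. Differentiating the expectation of $\chi_i\ell_i''(0)V$ gives

$$\mathbb E[\chi_i\ell_i''(0)D_iV]=\mathbb E[d_iV],\qquad d_i=\chi_i(\ell_i'''+\ell_i''\ell_i')(0).\tag{16}$$

The choices $V=1$ and $V=\ell_i'(0)$ show that $\mathbb Ed_i=0$ and $\mathbb E[d_i\ell_i'(0)]=-\kappa$.

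Now take $V=\Delta$ and average (16) over $i$. By (1), $D_i\Delta=\langle\ell_i'(u)\rangle_0-\langle\ell_i'(u)\rangle_1$ almost surely. On $\{\chi_i=1\}$,

$$\ell_i'(u)=\ell_i'(0)+\ell_i''(0)\sin u+\tfrac12\ell_i'''(0)u^2+O(|u|^3).$$

The average of $\chi_i\ell_i''(0)^2$ is $\kappa+O(m^{-1/2})$ in $L^2$. By (15), $\langle\sin u\rangle_1-\langle\sin u\rangle_0$ is $o(m^{-1/2})$ in $L^2$, and $\langle u^2\rangle_1-\langle u^2\rangle_0$ is $o(1/m)$ in $L^1$. Using (2), the averaged left side of (16) is therefore

$$-\kappa\,\mathbb E\langle\sin u\rangle_1+o(1/m).$$

On the other hand, (2) and (15) give $\Delta=\ell_x'(\theta)S/(I\sqrt m)+o(m^{-1/2})$ in $L^2$. Since $m^{-1}\sum d_i$ is $O(m^{-1/2})$ in $L^2$, the averaged right side is $-\kappa\ell_x'(\theta)/(mI)+o(1/m)$. Thus $\mathbb E\sin u=\ell_x'(\theta)/(mI)+o(1/m)$ uniformly in $\theta$, and Lemma 2.2 applies. □

## 6 Discussion

The augmentation principles keep a Bayesian system fixed, but they do not by themselves move other systems towards it. Positivity, symmetry and analyticity of the likelihood are also insufficient. In our setting, finite information is enough to secure convergence, and without it the dynamics of the exponent are subject only to the conditions of Theorem 3.1.

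The cycles of Example 3.3 also limit the interpretation of preferability. The relation is not antisymmetric, and no real-valued measure of quality can increase strictly whenever refinement changes a system.

We have used compactness of the parameter space for the existence and tightness of the stationary laws, and have not treated the real line. Our statements concern $\Psi$. The second operator $\Phi$ of [1] accelerates the chain by the factor $m$, whereas the chains of Section 4.2 move on the much longer time scale $1/\delta_m$. Finally, our models are built for the purpose. We do not know whether a classical irregular family, such as one with a single cusp, has periodic orbits.

## A Proof of Proposition 4.2

We compare (5) with a Gaussian problem through three successive limits. Throughout, $\gamma$ and $\tau$ range over the sets in the proposition, and $b_\gamma=b(\gamma\wedge j)$.

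**The Gaussian problem.** Let

$$H^*(v)=\sqrt\tau Gv-\tfrac12\tau v^2-\tfrac12b_\gamma\sum_{i\le N}(\xi_i-v)^2,$$

with independent standard normal $\xi_i$, and put $R=1/(\tau+Nb_\gamma)$. The associated law is normal with mean $R(\sqrt\tau G+b_\gamma\sum\xi_i)$ and variance $R/\gamma$. Therefore

$$\frac{\mathbb E[G\langle v\rangle]}{\sqrt\tau}=\mathbb ER=\frac M{\beta(\gamma)},\qquad \mathbb E\langle v^2\rangle=M+\tau(1-b_\gamma)\mathbb ER^2.$$

Jensen's inequality gives $\mathbb ER\ge1/(\tau+b_\gamma\mathbb EN)$. For binomial $N$,

$$\mathbb ER^2\le C\,\mathbb E\frac1{(N+1)(N+2)}\le\frac C{(\mathbb EN)^2}.$$

We can therefore fix $\mu$ so large that $|\mathbb E\langle v^2\rangle-M|\le M/(2j)$ throughout. With this $\mu$, the quantity $M$ has a positive lower bound independent of $A,T,\varepsilon$.

It remains to approximate $\mathbb E\langle v^2\rangle$ and $\mathbb E[G\langle v\rangle]$ uniformly, to arbitrary absolute accuracy. We call these the *two moments*.

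**A reduction.** In each limit below, Lemma 4.1 applies given $N=r$ with $\|W\|_4\le C(1+r)$, where $C$ does not depend on the parameter tending to its limit. Since $\mathbb P(N=r)\le(B\mu)^r/r!$, dominated convergence allows us to fix $r$.

To obtain uniformity, it suffices to argue along sequences on which $\tau$ converges and $\gamma$ either converges in $[1/j,j]$ or equals $\infty$. The fourth-moment bound gives uniform integrability. It is thus enough to prove convergence in distribution of the random probability measures, jointly with $G$.

Their tails are controlled by the proof of Lemma 4.1. Each limiting function contains the term $\sqrt\tau Gv$, with $G$ independent of its other terms. Its maximum is convex in $G$, hence differentiable almost everywhere, so its maximiser is almost surely unique. Locally uniform convergence of the functions therefore suffices, including when $\gamma=\infty$.

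**The limit $A\to\infty$.** Define

$$\lambda_\gamma(\xi)=\frac1\gamma\log\frac{\int_{\mathbb T}e^{\gamma\Lambda(z,\xi)}dz}{\int_{\mathbb T}e^{\gamma At(z)}dz},\qquad \lambda_\infty(\xi)=\max_{0\le t\le j}\{A(t-j)-\tfrac12b(t)\xi^2\},$$

and let

$$H^A(v)=\sqrt\tau Gv-\tfrac12\tau v^2+\sum_{i\le r}\lambda_\gamma(\xi_i-v),$$

where the $\xi_i$ are independent with density proportional to $e^{\lambda_1}$. Every $\lambda_\gamma(\xi)$ lies between $-\frac12\xi^2\max b$ and $-\frac12\xi^2\min b$, the extrema being over $[0,j]$. This gives the required bound on $W$, uniformly in $A$.

As $A\to\infty$, we have $\lambda_\gamma(\xi)\to-\frac12b_\gamma\xi^2$ locally uniformly in $\xi$ and uniformly in $\gamma$. For finite $\gamma$ this follows from (3), and for $\gamma=\infty$ from the definition. Because $b(1)=1$, the $\xi_i$ converge in law to standard normal variables. Hence the two moments for $H^A$ converge uniformly to those for $H^*$.

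**The limit $T\to\infty$, with $A$ fixed.** Let

$$H^T(v)=\sqrt\tau Gv-\tfrac12\tau v^2+\sum_{i\le r}\Lambda\big(TU_i(\xi_i-v),\ \xi_i-v\big),$$

where, given $U_i$, the variable $\xi_i$ has density proportional to $e^{\Lambda(TU_i\xi,\xi)}$ on $\mathbb R$. The inequalities $-C\xi^2\le\Lambda(z,\xi)\le Aj-c\xi^2$ bound $W$ uniformly in $T$.

Condition on $U_1,\dots,U_r$, which are almost surely linearly independent over $\mathbb Q$. Periodic averaging shows that the law of $\xi_i$ tends to the density proportional to $e^{\lambda_1}$. By Skorokhod's representation we may suppose that the $\xi_i$ converge almost surely.

By Weyl's theorem, the linear flow with velocity $(U_1,\dots,U_r)$ is equidistributed on $\mathbb T^r$, uniformly in its starting point. On any fixed interval of values of $v$, the phases $TU_i(\xi_i-v)$ therefore become independent and uniform. The second arguments of $\Lambda$ vary little on short intervals. Subdividing a bounded interval into short ones, we obtain the following conclusions.

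- For finite $\gamma$, the integral of $e^{\gamma H^T}$ over the interval converges to that of $e^{\gamma H^A}$, up to a positive factor independent of the interval.
- For $\gamma=\infty$, the supremum of $H^T$ over a non-degenerate interval converges to that of $H^A+rAj$.

With the tail bound and uniqueness of the maximiser, these give convergence of the associated probability measures. Hence the two moments for $H^T$ converge uniformly to those for $H^A$.

**The limit $\varepsilon\to0$, with $A$ and $T$ fixed.** Take any $w\le\varepsilon$ and any $\varepsilon$-small $e$. Then $e\to0$ locally uniformly in probability, and $\Lambda_w(\xi)\to\Lambda(TU\xi,\xi)$ locally uniformly. The error densities converge, with Gaussian domination. The first line of (5) tends to $\sqrt\tau Gv-\frac12\tau v^2$. Thus (5) converges locally uniformly in law to $H^T-H^T(0)$, jointly with $G$, and (6) bounds $W$. The two moments for (5) converge uniformly to those for $H^T$.

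Choose $A$ large, then $T$ large, then $\varepsilon$ small. This gives the first two estimates of the proposition. For these $A$ and $T$, Lemma 4.1 and (6) bound $\mathbb E\langle v^4\rangle$ independently of $\varepsilon$. Decreasing $\varepsilon$ further gives the third estimate and $M\ge\varepsilon$. □
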